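# Copositive Reformulations of Two-Stage Distributionally Robust Linear Programs Have Nearly Optimal Order, Even for a Single Random Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanasusanto and Kuhn showed that a two-stage distributionally robust linear program with complete recourse over a 2-Wasserstein ball is equivalent to a copositive program. The order of its matrix blocks grows linearly with the number $M$ of recourse constraints. We prove that this growth is unavoidable up to a factor $\log^2 M$, even with one random parameter, one sample and fixed costs. On explicit instances with $O(M)$-bit coefficients, any program with polynomially many linear, semidefinite, copositive or completely positive constraints that reproduces the worst-case expected cost of every first-stage decision to within $1/100$ has a block of order $\Omega(M/\log^2M)$. The bound needs no complexity assumption, and counting dimensions cannot give more than $O(\sqrt M)$. We also show that problems with one random parameter are NP-hard and have no exact semidefinite reformulations of polynomial size. If one cost coefficient is uncertain, these lower bounds hold for every Wasserstein order and for robust optimization over an interval.

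## 1 Introduction

A two-stage distributionally robust linear program ranks each here-and-now decision by the largest expected recourse cost that a family of plausible distributions can produce. A popular family is a Wasserstein ball around the empirical distribution [18]. The resulting objective is convex, but it is defined through an optimization problem over measures with a linear program inside. Computation therefore usually starts from a finite conic reformulation.

Hanasusanto and Kuhn [14] found such a reformulation for 2-Wasserstein balls. Under complete recourse it is exact, and it has one copositive block per sample. The blocks have order $K+M+J+1$, where $K$ counts the random parameters, $M$ the recourse constraints and $J$ the support constraints. Xu and Burer [24] independently obtained a related result for robust problems. The order matters because the cost of testing or approximating copositivity rises quickly with it. In the experiments of [14], the coarsest semidefinite approximation already ran into numerical trouble at order $139$.

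It is natural to ask whether one large block can be traded for a moderate number of much smaller ones. The most promising case is $K=1$. The adversary then moves mass along a line, and the hardness proofs in [14], which need $K$ to grow, do not apply. With fixed costs, the 1-Wasserstein problem on the real line and the robust problem on an interval are both small linear programs.

We show that essentially no such trade is possible. Our main contributions are as follows.

1. We encode any system of equations with coefficients $0,\pm1$ in $n$ binary variables as a two-stage problem over a 2-Wasserstein ball with one random parameter and $4n+4$ recourse constraints. The instance has one sample, fixed costs and complete recourse (Theorem 1).
2. We give explicit instances of this kind for which every formulation with additive error at most $1/100$, $\ell$ linear inequalities and $m$ blocks of order at most $b$ satisfies
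$$\ell+(mM)^{10b}\ge 2^{\Omega(M/\log M)}.$$
The blocks may be copositive or completely positive over arbitrary ground sets. Polynomial size thus forces $b=\Omega(M/\log^2M)$, while [14] achieves $b=M+2$ (Theorem 3).
3. We prove that exact semidefinite reformulations can require size $2^{\Omega(M^{1/13})}$ when $K=1$, and that evaluating the objective is NP-hard (Theorem 4). With one uncertain cost coefficient, these bounds and the previous one extend to all Wasserstein orders and to interval uncertainty sets. So the linear programming reformulation in [14, Theorem 6] survives neither a change to order two nor uncertain costs, already for $K=1$.
4. Our scalar instances have exponentially large coefficients, so these are results about high accuracy. We quantify this. For normalized one-sample problems with fixed costs on a cube and error at most a small constant times $K^{-4}$, the better of the copositive program and a uniform grid is optimal in the worst case, up to a factor $O(\log^2M)$ in a logarithmic measure of size (Theorem 5).

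Lower bounds on the size of formulations go back to Yannakakis [26], whose link to matrix factorizations was extended to general cones in [13]. Superpolynomial bounds are known for linear programs [9, 21], for semidefinite programs with blocks of fixed order [7] and for general semidefinite programs [16]. They do not cover copositive constraints. The copositive cones of order at least five have no semidefinite representation [3], and completely positive programs describe many NP-hard problems in polynomial size [5, 8]. Saunderson [22], extending Averkov [1], treats arbitrary cones through the lengths of their chains of faces. For $K=1$, no argument based only on dimensions or chain lengths can force an order above $O(\sqrt M)$; see Remark 2. We know of no earlier bound that passes this barrier for two-stage problems.

Our proofs draw on several earlier ideas. Forcing many variables to be binary with a single square is due to Pardalos and Vavasis [19] and Matsui [17], and NP-hardness for $K=1$ is a short step from their work. We need a version of linear size that reproduces an entire support function. Our hard binary system is a variant of the Tseitin construction of Göös, Jain and Watson [11], with the gadget of [12]. They proved a bound of $2^{\Omega(n/\log n)}$ for linear formulations. We need that bound to survive additive errors, including errors in the zero entries of the slack matrix, and we give a short complete proof. It follows the plan of [11, 21] and uses information-theoretic tools in the spirit of [2, 4]. To pass from copositive blocks to linear ones, we combine a maximum-volume argument, as in [20], with Warren's bound on sign patterns [23].

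Section 2 defines the model and the admissible formulations. Section 3 proves the lower bound on the order. Section 4 treats semidefinite reformulations, computational complexity and accuracy. The appendix proves the bound on nonnegative rank.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\mathbb S^b$ is the space of symmetric matrices of order $b$. The nonnegative rank $\operatorname{rk}_+N$ is the least number of nonnegative rank-one matrices with sum $N$. The largest absolute entry of $N$ is $\|N\|_\infty$. The symbols $\log$ and $\ln$ denote logarithms to bases $2$ and $e$. We do not optimize constants.

## 2 Problem Formulation

We use the model of [14]. For a first-stage decision $x\in\mathcal X$ and a scenario $\xi\in\Xi\subseteq\mathbb R^K$, the recourse cost is
$$Z(x,\xi)=\inf_y\left\{(Q\xi+q)^\top y:\ T(x)\xi+h(x)\le Wy\right\},$$
where $T$ and $h$ are affine in $x$ and $W$ has $M$ rows. The costs are *fixed* if $Q=0$. The recourse is *complete* if $Wy>0$ for some $y$. It is *sufficiently expensive* if the dual linear program is feasible for every $\xi\in\Xi$. All our instances have the last property, so that
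$$Z(x,\xi)=\sup_p\left\{(T(x)\xi+h(x))^\top p:\ p\ge0,\ W^\top p=Q\xi+q\right\}.\tag{1}$$

The two-stage problem minimizes $c^\top x+\mathcal Z(x)$ over $\mathcal X$. Here $\mathcal Z(x)$ is the largest expected recourse cost over the distributions on $\Xi$ within $r$-Wasserstein distance $\epsilon$ of the empirical distribution. We use the Euclidean reference distance and a single sample $\hat\xi\in\Xi$. Then
$$\mathcal Z(x)=\sup\left\{\mathbb E_{\mathbb P}[Z(x,\tilde\xi)]:\ \mathbb P(\Xi)=1,\ \mathbb E_{\mathbb P}\|\tilde\xi-\hat\xi\|_2^r\le\epsilon^r\right\}.\tag{2}$$
Unless stated otherwise, $r=2$.

For any set $\mathcal U\subseteq\mathbb R^b$, let
$$\mathcal C(\mathcal U)=\{X\in\mathbb S^b:\ \zeta^\top X\zeta\ge0\ \ \forall\zeta\in\mathcal U\}.$$
We call $\mathcal C(\mathcal U)$ and its dual $\mathcal C^*(\mathcal U)$ *cones of order $b$*. Normalizing and taking the closure, we may assume that $\mathcal U$ is a compact subset of the unit sphere. By Carathéodory's theorem, each element of $\mathcal C^*(\mathcal U)$ is then a sum of $b^2$ matrices $\zeta\zeta^\top\in\mathcal C^*(\mathcal U)$, some of which may vanish.

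**Definition 1 (Conic Formulation).** Let $m,b\ge1$. A *formulation of size $(\ell,m,b)$* is a parametric program
$$\widetilde{\mathcal Z}(x)=\inf_z\left\{f(x,z):\ (x,z)\in\mathcal L,\ \ a_i(x,z)\ge0\ \ \forall i\in[\ell],\ \ A_j(x,z)\in\mathcal K_j\ \ \forall j\in[m]\right\},$$
where $\mathcal L$ is an affine subspace, the maps $f,a_i,A_j$ are affine, and each $\mathcal K_j$ is a cone of order at most $b$. It has *error $\eta$* if $|\widetilde{\mathcal Z}(x)-\mathcal Z(x)|\le\eta$ for all $x\in\mathcal X$. It is *exact* if it has error $0$.

The coefficients may be arbitrary real numbers. Equations and auxiliary variables are not counted.

**Remark 1 (Scope).** The choice $\mathcal U=\mathbb R^b_+$ gives the copositive and completely positive cones, and $\mathcal U=\mathbb R^b$ gives the semidefinite cone. Other choices give the generalized copositive cones used in [24, 25]. Suppose that $\Xi$ is cut out of $\mathbb R_+^K$ by $J$ linear inequalities and that the recourse is complete and sufficiently expensive. Then [14, Theorem 4] provides an exact formulation of (2) of size $(1,1,K+M+J+1)$.

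**Remark 2 (The Dimension Barrier).** For $K=1$, the worst-case expectation is a convex, positively homogeneous function of $(T,h)\in\mathbb R^{2M}$. One convex cone of dimension at most $2M+1$ therefore describes it. The copositive cone of order $b$ has a face isomorphic to an orthant of dimension $b(b-1)/2$, namely the nonnegative matrices with zero diagonal. Its dimension and its longest chain of faces thus exceed $2M+2$ for some $b=O(\sqrt M)$.

## 3 A Lower Bound on the Order of the Cones

### 3.1 Encoding Binary Programs in One Random Parameter

We first linearize the square of a number one digit at a time, using the McCormick inequalities for each product.

**Lemma 1.** *For $s,w\in\mathbb R^k$, set $t_0=g_0=0$ and*
$$t_j=\frac{t_{j-1}+s_j}{4},\qquad g_j=\frac{g_{j-1}+2w_j+s_j}{16}\qquad\forall j\in[k].$$
*Consider the $4k$ linear inequalities*
$$\max\left\{0,\ t_{j-1}-\tfrac13(1-s_j)\right\}\le w_j\le\min\left\{\tfrac13s_j,\ t_{j-1}\right\}\qquad\forall j\in[k].\tag{3}$$
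*Every solution satisfies $s\in[0,1]^k$, $t_j\in[0,\frac13]$ for all $j$, and*
$$g_k-t_k^2\ge\tfrac13\,16^{-k}\sum_{j\in[k]}s_j(1-s_j).$$
*If $s$ is binary, then $w_j=s_jt_{j-1}$ defines a solution with $g_k=t_k^2$.*

*Proof.* Comparing the two sides of (3) gives $0\le s_j\le1$, and $t_j\in[0,\frac13]$ follows by induction. Averaging the two lower bounds on $w_j$ with weights $1-s_j$ and $s_j$ gives
$$w_j-s_jt_{j-1}\ge-\tfrac13s_j(1-s_j).$$
The claimed inequality now follows by induction from the identity
$$16(g_j-t_j^2)=(g_{j-1}-t_{j-1}^2)+2(w_j-s_jt_{j-1})+s_j(1-s_j).$$
For binary $s$, the choice $w_j=s_jt_{j-1}$ satisfies (3) and makes the last two terms vanish. ∎

Now let $\mathcal B=\{s\in\{0,1\}^n:As=a\}$ be nonempty, where $A$ has entries in $\{0,\pm1\}$. Its support function is $\sigma(x)=\max_{s\in\mathcal B}x^\top s$.

**Theorem 1 (Encoding).** *Let $K\ge1$, $k=\lceil n/K\rceil+1$ and $\Lambda=6n\,16^k$. There is a recourse problem with $K$ random parameters, $4Kk$ constraints, fixed costs, and complete and sufficiently expensive recourse such that the following holds. If $\hat\xi=0$, $\epsilon^2=K/36$ and $\Xi$ is any polyhedron containing $[0,\frac13]^K$, then*
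$$\mathcal Z(x)=\sigma(x)+\Lambda\epsilon^2\qquad\forall x\in\mathcal X=[-1,1]^n.$$
*The coefficients are rationals with $O(k+\log n)$ bits and can be computed in polynomial time. Moreover, $Z(x,\cdot)$ is $\Lambda\sqrt K$-Lipschitz.*

*Proof.* Take $K$ copies of (3). Place the $n$ coordinates of $s$ among the first $k-1$ digits of these copies. All other digits, including the last digit of each copy, are new variables that we call *free*. Adding the equations $As=a$ gives a nonempty polytope $\mathcal P$. Let $t,g\in\mathbb R^K$ collect the final values $t_k,g_k$ of the copies, and define
$$Z(x,\xi)=\max_{\mathcal P}\Big\{x^\top s+\Lambda\sum_{\kappa\in[K]}(2\xi_\kappa t^{(\kappa)}-g^{(\kappa)})\Big\}.$$

To put this in the form (1), let $p\in\mathbb R^{4Kk}$ be the vector of slacks in (3). Each $w_j$ is a slack, and each digit is three times the sum of two slacks. Hence $s$, $t$ and $g$ are linear in $p$, and $\mathcal P$ is affinely isomorphic to a set $\{p\ge0:W^\top p=q\}$. This set is nonempty, so the recourse is sufficiently expensive. It is also bounded, so $W^\top p=0$ has no nonzero solution $p\ge0$. By Gordan's theorem the recourse is complete. The claims about the coefficients are clear from the construction, and the Lipschitz bound follows from $t\in[0,\frac13]^K$.

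Completing the square yields
$$Z(x,\xi)-\Lambda\|\xi\|_2^2=\max_{\mathcal P}\Big\{x^\top s-\Lambda\|\xi-t\|_2^2-\Lambda\sum_{\kappa\in[K]}\big(g^{(\kappa)}-(t^{(\kappa)})^2\big)\Big\}.$$
Fix a point of $\mathcal P$, and let $\bar s\in\{0,1\}^n$ be obtained by rounding $s$. Since $|s_j-\bar s_j|\le2s_j(1-s_j)$, Lemma 1 shows that the last penalty term is at least $n\|s-\bar s\|_1$.

If $\|s-\bar s\|_1<1$, then the integer vector $A\bar s-a=A(\bar s-s)$ vanishes. In this case $\bar s\in\mathcal B$ and $x^\top s\le\sigma(x)+\|s-\bar s\|_1$. Otherwise the penalty is at least $n$, while $x^\top s\le\sigma(x)+n$. In both cases the penalty covers the excess, and so
$$Z(x,\xi)-\Lambda\|\xi\|_2^2\le\sigma(x)\qquad\forall\xi\in\mathbb R^K.\tag{4}$$
Taking expectations gives $\mathcal Z(x)\le\sigma(x)+\Lambda\epsilon^2$.

For the converse, choose $s\in\mathcal B$ with $x^\top s=\sigma(x)$. By Lemma 1, every binary choice of the free digits gives a point $\xi=t$ at which (4) is tight. Setting all free digits to $0$ gives a point $\xi^0\in[0,\frac1{12}]^K$. Setting them to $1$ gives a point $\xi^1\in[\frac14,\frac13]^K$. As $\|\xi^0\|_2<\epsilon<\|\xi^1\|_2$, some distribution on these two points has $\mathbb E\|\tilde\xi\|_2^2=\epsilon^2$. It is feasible in (2) and has value $\sigma(x)+\Lambda\epsilon^2$. ∎

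The square in (4) is supplied by the transport cost. An uncertain cost coefficient can supply it instead.

**Corollary 1 (One Uncertain Cost).** *In each of the following settings there is an instance with $K=1$, one uncertain cost coefficient, sufficiently expensive recourse and at most $4n+6$ recourse constraints whose worst-case cost equals $\sigma(x)$ on $[-1,1]^n$:*

*(i) problem (2) with $\Xi=\mathbb R$, $\hat\xi=0$, $\epsilon=\frac13$ and any $r\ge1$;*

*(ii) the robust problem $\max_{\xi\in[0,1]}Z(x,\xi)$, with complete recourse.*

*Proof.* Add a variable $y_0$ with cost $\Lambda\xi y_0$ to the instance of Theorem 1. Impose $y_0=-\xi$ through two inequalities in case (i). Impose only $y_0\ge-\xi$ in case (ii), which preserves complete recourse. On the support, the new recourse cost is the left side of (4). It is finite and at most $\sigma(x)$, with equality at $\xi^0\in[0,\frac1{12}]$. In case (i), the point mass at $\xi^0$ is feasible in (2). ∎

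### 3.2 From Conic Formulations to Nonnegative Rank

The next lemma is an approximate form of the factorization theorem of [13, 26]. It requires neither strict feasibility nor attainment.

**Lemma 2.** *Suppose that a formulation of size $(\ell,m,b)$ is within $\eta$ of $\sigma$ on $[-1,1]^n$. Let $X\subseteq[-1,1]^n$ be finite and $\delta>0$. Then there are $A_{jx}\in\mathcal K_j$, $B_{js}\in\mathcal K_j^*$ and a matrix $N^0\ge0$ with $\operatorname{rk}_+N^0\le\ell+2n+1$ such that*
$$\Big|N^0_{xs}+\sum_{j\in[m]}\operatorname{tr}(A_{jx}B_{js})-\big(\sigma(x)-x^\top s\big)\Big|\le2\eta+\delta\qquad\forall x\in X,\ s\in\mathcal B.$$

*Proof.* Append the $2n$ inequalities $-1\le x_i\le1$ to the constraints $a_i\ge0$. For each $s\in\mathcal B$, the affine function
$$\varphi_s(x,z)=f(x,z)+\eta-x^\top s$$
is nonnegative on the feasible set, which is nonempty.

Let $\mathcal G$ be the cone of affine functions on $\mathcal L$ of the form $\mu_0+\sum_i\mu_ia_i+\sum_j\operatorname{tr}(A_jB_j)$ with $\mu\ge0$ and $B_j\in\mathcal K_j^*$. We claim that $\varphi_s$ lies in the closure of $\mathcal G$. Otherwise some linear functional is nonnegative on $\mathcal G$ and negative at $\varphi_s$. If it is positive at the constant function $1$, it is a positive multiple of evaluation at a point of $\mathcal L$. That point is feasible because each $\mathcal K_j$ is closed and convex. If it vanishes at $1$, it is the derivative along a recession direction of the feasible set. Both cases contradict $\varphi_s\ge0$.

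For each $x\in X$, pick a feasible $z_x$ with $f(x,z_x)\le\sigma(x)+\eta+\delta/2$. Then
$$0\le\varphi_s(x,z_x)-\big(\sigma(x)-x^\top s\big)\le2\eta+\delta/2.$$
Approximate each $\varphi_s$ by an element of $\mathcal G$ to within $\delta/2$ at the finitely many points $(x,z_x)$, and set $A_{jx}=A_j(x,z_x)$. The terms involving $\mu$ form $N^0$. ∎

A cone of order $b$ has dimension about $b^2/2$, but a rank-one matrix $\zeta\zeta^\top$ depends on only $b$ parameters. This is what lets us pass the barrier of Remark 2. We use the following consequence of Warren's theorem [10, 23]: any $\tau\ge b$ polynomials of degree at most two in $b$ real variables realize at most $(16e\tau/b)^b$ sign vectors in $\{-,0,+\}^\tau$.

**Lemma 3 (Rounding).** *Let $\rho\ge1$ and $\delta>0$. Let $G$ be a finite matrix with entries $G_{ij}=\zeta_j^\top X_i\zeta_j\in[0,\rho\delta]$, where $X_i\in\mathbb S^b$ and $\zeta_j\in\mathbb R^b$. Then there is a matrix $G'\ge0$ with $\|G-G'\|_\infty\le\delta$ and $\operatorname{rk}_+G'\le(100b^3\rho)^b$.*

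*Proof.* We may assume that $G\ne0$. Its rank $D$ is at most $b^2$. Choose a $D\times D$ submatrix of largest absolute determinant, and call the corresponding rows of $G$ *basic*. By Cramer's rule, every row is a combination of the basic rows with coefficients in $[-1,1]$.

Group the columns $j$ by the integers $\lfloor DG_{ij}/\delta\rfloor$, where $i$ ranges over the basic rows. Two columns in one group differ by at most $\delta/D$ in each basic row, and hence by at most $\delta$ in every row. Replace each column by a representative of its group to obtain $G'$. Then $\operatorname{rk}_+G'$ is at most the number of groups.

The group of column $j$ is determined by the signs at $\zeta_j$ of the polynomials $\zeta^\top X_i\zeta-l\delta/D$, where $i$ is basic and $l=0,\dots,\lfloor D\rho\rfloor$. There are at most $2b^4\rho$ such polynomials. The number of groups is therefore at most $(32eb^3\rho)^b$. ∎

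### 3.3 A Sparse Binary Program of Large Nonnegative Rank

Let $d\ge4$ and $V=\{0,1\}^d$. The de Bruijn graph on $V$ has one edge for each binary string of length $d+1$, joining its prefix to its suffix. It is connected. Let $E=E_0\cup\dots\cup E_4$ consist of five disjoint copies of its edge set. Then $|E|=10\cdot2^d$, and the set $E(\nu)$ of edges at a vertex $\nu$ has at most $20$ elements.

An *input* is a pair $(u,v)\in\mathbb Z_4^E\times\mathbb Z_4^E$. An edge $e$ is *active* if $u_e+v_e\in\{2,3\}$. Fix a root vertex. The root is *violated* if it meets an even number of active non-loop edges. Any other vertex is *violated* if it meets an odd number of them.

The number of violated vertices is always odd. Conversely, fix $u$. Every edge set is the active set for some $v$. Since the graph is connected, every vertex set of odd size is then the violated set for some $v$. Define
$$S(u,v)=\#\{\text{violated vertices}\}-1.$$

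**Theorem 2.** *If $N\ge0$ and $\|N-S\|_\infty\le\frac1{20}$, then $\ln(1+\operatorname{rk}_+N)\ge10^{-9}\,2^d/d$.*

The proof is in the appendix.

To realize $S$ as a slack matrix, introduce binary variables $s_{e,j}$ for $e\in E$, $j\in\mathbb Z_4$, and $s_{\nu,\theta}$ for $\nu\in V$, $\theta\in\mathbb Z_4^{E(\nu)}$. Let $\mathcal B_d$ be the set of binary solutions of
$$\sum_{j\in\mathbb Z_4}s_{e,j}=1\quad\forall e\in E,\qquad\sum_{\theta:\,\theta_e=j}s_{\nu,\theta}=s_{e,j}\quad\forall\nu\in V,\ e\in E(\nu),\ j\in\mathbb Z_4.$$
There are $n\le C_02^d$ variables, where $C_0=40+4^{20}$. The solutions $s(v)$ correspond to the vectors $v\in\mathbb Z_4^E$, with $s_{\nu,\theta}=1$ exactly when $v$ restricts to $\theta$.

Given $u$, let $x^u$ have entry $-1$ at each pair $(\nu,\theta)$ for which $u$ and $\theta$ violate $\nu$, and entry $0$ elsewhere. Then $-(x^u)^\top s(v)$ counts the violated vertices. Hence $\sigma(x^u)=-1$ and
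$$S(u,v)=\sigma(x^u)-(x^u)^\top s(v).\tag{5}$$

### 3.4 The Main Lower Bound

We can now combine the three preceding subsections.

**Theorem 3.** *There are absolute constants $c_0,M_0>0$ with the following property. For all $K\ge1$ and $M\ge\max\{16K,M_0\}$ there is an explicit instance of (2) with $r=2$, $K$ random parameters, at most $M$ recourse constraints, fixed costs, and complete and sufficiently expensive recourse, such that every formulation of size $(\ell,m,b)$ and error $\frac1{100}$ satisfies*
$$\ell+(mM)^{10b}\ge2^{c_0M/\log M}.\tag{6}$$
*The support may be any polyhedron containing $[0,\frac13]^K$. The coefficients have $O(M/K+\log M)$ bits, and $Z(x,\cdot)$ is $\sqrt K\,M\,2^{M/K}$-Lipschitz.*

*Proof.* Let $d$ be the largest integer with $C_02^d\le M/8$. Then $2^d=\Theta(M)$, and $d\ge4$ if $M_0$ is large. Apply Theorem 1 to $\mathcal B_d$. The number of recourse constraints is $4Kk\le4n+8K\le M$. Thus $\Lambda\le M2^{M/K}$, which gives the claims about the data.

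Consider a formulation of error $\frac1{100}$, and subtract $\Lambda\epsilon^2$ from its objective. We may assume that $b\le M$, since otherwise (6) is immediate. Apply Lemma 2 with $X=\{x^u\}$ and $\delta=\frac1{100}$. By (5), the matrix
$$N^0+\sum_{j\in[m]}\big(\operatorname{tr}(A_{ju}B_{jv})\big)_{u,v}\tag{7}$$
is within $\frac3{100}$ of $S$ in every entry. In particular, its entries are at most $2^d\le M$.

If $\mathcal K_j=\mathcal C(\mathcal U)$, split each $B_{jv}$ into $b^2$ terms $\zeta\zeta^\top\in\mathcal C^*(\mathcal U)$. If $\mathcal K_j=\mathcal C^*(\mathcal U)$, split each $A_{ju}$ instead. This writes the sum in (7) as a sum of $mb^2$ nonnegative matrices. Each has entries at most $M$, and each has the form required by Lemma 3, possibly after transposition.

Round each of these matrices with $\delta=1/(50mb^2)$ and $\rho=50mb^2M$. We obtain $N\ge0$ with $\|N-S\|_\infty\le\frac3{100}+\frac1{50}=\frac1{20}$. For $M\ge5000$,
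$$1+\operatorname{rk}_+N\le\ell+2n+2+mb^2\,(5000\,mb^5M)^b\le\ell+(mM)^{10b}.$$
Theorem 2 now implies (6). ∎

For $K=1$ and $\Xi=\mathbb R_+$, the formulation of [14] is exact and has one block of order at most $M+2$. By (6), every formulation with polynomially many blocks needs order $\Omega(M/\log^2M)$. This remains true if it may use $2^{o(M/\log M)}$ linear inequalities. The proof uses only that the worst-case cost equals $\sigma$ up to a constant, so the same bound holds in both settings of Corollary 1.

## 4 Further Consequences

### 4.1 Semidefinite Reformulations and Complexity Analysis

The *positive semidefinite rank* of a matrix is the least order of matrices $A_i,B_j\succeq0$ for which its entries equal $\operatorname{tr}(A_iB_j)$. We use two published facts.

- Matrices of given dimensions whose positive semidefinite rank is at most a given number form a closed set [6].
- The facet-vertex slack matrix of the correlation polytope $\operatorname{conv}\{ss^\top:s\in\{0,1\}^D\}$ has positive semidefinite rank $2^{\Omega(D^{2/13})}$ [16].

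**Theorem 4.** *Consider instances with $K=1$, $r=2$, one sample, fixed costs, and complete and sufficiently expensive recourse, or instances in either setting of Corollary 1.*

*(i) For every large $M$ there is an instance with at most $M$ recourse constraints for which every exact formulation with only semidefinite cones satisfies $\ell+mb\ge2^{\Omega(M^{1/13})}$.*

*(ii) Evaluating the worst-case cost at a given $x$ is NP-hard. Under the exponential time hypothesis, it cannot be done in time $2^{o(M)}$ times a polynomial in the input length.*

*Proof.* For (i), take binary variables $s_i$ for $i\in[D]$ and $s_{ij}^{00},s_{ij}^{01},s_{ij}^{10},s_{ij}^{11}$ for $i<j$. Require that the four variables of each pair sum to one and that
$$s_{ij}^{10}+s_{ij}^{11}=s_i,\qquad s_{ij}^{01}+s_{ij}^{11}=s_j.$$
Then $s_{ij}^{11}=s_is_j$, so the solution set projects onto the vertices of the correlation polytope. There are $n\le2D^2$ variables, so we may take $D=\Theta(\sqrt M)$ in Theorem 1 or Corollary 1.

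Apply Lemma 2 with $\eta=0$ to the facet normals, scaled into $[-1,1]^n$, and let $\delta\downarrow0$. The slack matrix is a limit of matrices of positive semidefinite rank at most $\ell+2n+1+mb$. The two facts above give the claim.

For (ii), take a graph and impose $s_i+s_j+s_{ij}=1$ for each edge $ij$. Let $x$ equal one on the vertex variables and zero on the edge variables. Then $\sigma(x)$ is the stability number, and $M$ is linear in the total number $n$ of vertices and edges. Computing the stability number is NP-hard, and under the exponential time hypothesis it cannot be done in time $2^{o(n)}$ [15]. ∎

### 4.2 Accounting for Accuracy

When $K$ is small and moderate accuracy suffices, one can discretize the support. We show that, in the worst case, no formulation does much better than the better of discretization and the copositive program.

Let $\mathcal F(K,M)$ be the class of instances of (2) with $r=2$, support $[0,1]^K$, at most $M$ recourse constraints, fixed costs, and complete and sufficiently expensive recourse, normalized so that $Z(x,\cdot)$ is $(1/\sqrt K)$-Lipschitz for every $x\in\mathcal X$. We measure a formulation by
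$$\chi=\log\big(\ell+(mM)^b\big).$$

**Theorem 5.** *There is an absolute constant $\eta_0>0$ such that the following holds. Let $M\ge\max\{16K,M_0\}$ and $0<\eta\le\eta_0K^{-4}$, and set $\mu=\min\{M,K\log(1/\eta)\}$.*

*(i) Every instance in $\mathcal F(K,M)$ has a formulation of error $\eta$ with $\chi=O(\mu\log M)$.*

*(ii) For some instance in $\mathcal F(K,M)$, every formulation of error $\eta$ has $\chi=\Omega(\mu/\log M)$.*

*Proof.* The formulation of [14] has $\chi=O(M\log M)$, which proves (i) if $\mu=M$.

Otherwise, let $\Gamma=(\hat\xi+\eta\mathbb Z^K)\cap[0,1]^K$. Round each coordinate of a scenario to this grid in the direction of $\hat\xi$. The transport cost does not increase, and $Z$ changes by at most $\eta$. Replacing $\Xi$ by $\Gamma$ therefore changes (2) by at most $\eta$. By linear programming duality, the new value is
$$\inf\left\{\epsilon^2\lambda+\tau:\ \lambda\ge0,\ \ q^\top y_\xi-\lambda\|\xi-\hat\xi\|_2^2\le\tau,\ \ T(x)\xi+h(x)\le Wy_\xi\ \ \forall\xi\in\Gamma\right\}.$$
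This program has at most $1+(M+1)(1+1/\eta)^K$ inequalities. Hence $\chi=O(\mu+\log M)$, which completes the proof of (i).

For (ii), set $M'=\min\{M,\lfloor\frac14K\log(1/\eta)\rfloor\}$. If $\eta_0$ is small, then $M'\ge\max\{16K,M_0,\mu/8\}$. Take the instance of Theorem 3 with $M'$ in place of $M$, and divide $T$ and $h$ by $L=KM'2^{M'/K}$. The result lies in $\mathcal F(K,M)$.

Since $K^2\le\eta^{-1/2}$ and $2^{M'/K}\le\eta^{-1/4}$, we have
$$\eta L\le\tfrac14\eta^{1/4}\log(1/\eta)\le\tfrac1{100}$$
for small $\eta_0$. A formulation of error $\eta$ thus rescales to one of error $\frac1{100}$ for the original instance. Inequality (6) gives $10\chi\ge c_0M'/\log M'$. ∎

We do not know whether the logarithmic factors in Theorems 3 and 5 can be removed.

## Appendix: Proof of Theorem 2

Write $N(u,v)=\sum_{\pi\in[R]}\alpha_\pi(u)\beta_\pi(v)$ with nonnegative factors and $R=\operatorname{rk}_+N$. Set
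$$\gamma=\sqrt{2d\,2^{-d}\ln(R+1)}.$$
It suffices to prove that $\gamma\ge7\cdot10^{-5}$. We compare inputs with one, three and five violated vertices, where $S$ equals $0$, $2$ and $4$. Indices $i$ are read modulo $5$.

**Step 1: A random pentagon.** Choose distinct vertices $\nu_0,\dots,\nu_4$ uniformly at random. The $d$ substrings of length $d+1$ of the concatenation $\nu_i\nu_{i+1}$ form a walk from $\nu_i$ to $\nu_{i+1}$. Place this walk in the copy $E_i$, and let $P_i$ be the set of edges that it uses an odd number of times. Put $P=P_0\cup\dots\cup P_4$.

Let $\Delta_i\in\mathbb Z_4^E$ equal $2$ on $P_i$ and $0$ elsewhere. Adding $\Delta_i$ to $u$ or to $v$ switches the activity of every edge in $P_i$. It therefore switches the status of $\nu_i$ and $\nu_{i+1}$, and of no other vertex.

Let $H_i=(\nu_{i+2},\nu_{i+3},\nu_{i+4})$. A given string of length $d+1$ occurs at a given position of the concatenation for $2^{d-1}$ ordered pairs of vertices. Since $d\ge4$, this gives
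$$\Pr[e\in P_i\mid H_i]\le\frac{d\,2^{d-1}}{(2^d-3)(2^d-4)}\le d\,2^{-d}\qquad\forall e\in E_i.\tag{8}$$

**Step 2: Averaging outside the pentagon.** Define two moves on a pair $(u_e,v_e)\in\mathbb Z_4^2$:
$$\mathsf A(u_e,v_e)=(u_e+\varsigma,v_e),\qquad\mathsf B(u_e,v_e)=(u_e,v_e+\varsigma),\qquad\varsigma=(-1)^{u_e+v_e}.$$
Both are involutions that preserve the activity of $e$. Applying $\mathsf A,\mathsf B,\mathsf A,\mathsf B$ in this order adds $2$ to both entries. For $X\subseteq E$, let $\mathsf A_X$ and $\mathsf B_X$ apply the respective move to all edges of $X$. These maps preserve the uniform distribution on the inputs with any given violated set.

Label each edge independently with $\mathsf A$ or $\mathsf B$, with equal probabilities. For $F\subseteq E$, let $\iota_F$ apply to each $e\in F$ the move named by its label. The *environment* of an input consists of the five vertices, together with the labels and entries $(u_e,v_e)$ of all edges outside $P$.

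Given an input, draw a uniform subset $F\subseteq E\setminus P$ and put $(u',v')=\iota_F(u,v)$. Define
$$\bar\alpha_\pi(u)=\mathbb E_F\,\alpha_\pi(u'),\qquad\bar\beta_\pi(v)=\mathbb E_F\,\beta_\pi(v').$$
For a fixed environment, the first average depends only on the entries of $u$ on $P$, and the second only on those of $v$. We suppress the environment because we will only compare inputs that share it.

The vectors $u'$ and $v'$ depend on disjoint parts of $F$, so they are independent. Hence
$$\phi_\pi(u,v):=\bar\alpha_\pi(u)\bar\beta_\pi(v)=\mathbb E_F[\alpha_\pi(u')\beta_\pi(v')].$$
As the moves preserve $S$, we obtain
$$\Big|\sum_\pi\phi_\pi(u,v)-S(u,v)\Big|\le\tfrac1{20}.\tag{9}$$

**Step 3: Near invariance along one side.** Fix $i$. Given the five vertices, let $(u,v)$ be uniform among the inputs whose violated vertices are those of $H_i$, independently of the labels. We claim that
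$$\mathbb E\sum_\pi\big|\phi_\pi(\mathsf A_{P_i}(u,v))-\phi_\pi(u,v)\big|\le12\gamma,\tag{10}$$
and that the same holds with $\mathsf B$ in place of $\mathsf A$.

Condition on $H_i$, the labels and $(u,v)$. The pair $(\nu_i,\nu_{i+1})$ is still uniform among the remaining pairs, so (8) continues to hold. Draw a uniform subset $F\subseteq E$ with indicator bits $F_e$, and put $(u',v')=\iota_F(u,v)$. Define a random variable $\Pi\in\{0,\dots,R\}$ by
$$\Pr[\Pi=\pi\mid F]=\tfrac13\alpha_\pi(u')\beta_\pi(v')\qquad\forall\pi\in[R].$$
The value $0$ receives the remaining probability, which is nonnegative because $N(u',v')\le2.05$.

Order the edges so that those of $E_i$ come last. Let $\kappa_e=I(F_e;\Pi\mid F_{<e})$ be the conditional mutual information, in natural units. These numbers do not depend on $(\nu_i,\nu_{i+1})$, and the chain rule gives $\sum_e\kappa_e\le\ln(R+1)$.

Since the bits of $F$ are independent, $I(F_e;\Pi\mid F_Y)=I(F_e;\Pi,F_Y)$ is nondecreasing in the set $Y\subseteq E\setminus\{e\}$. All edges of $P\setminus P_i$ precede those of $P_i$. So, for each value of $(\nu_i,\nu_{i+1})$, the chain rule yields
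$$I(F_{P_i};\Pi\mid F_{P\setminus P_i})\le\sum_{e\in P_i}\kappa_e.$$
By (8), the right side has expectation at most $\gamma^2/2$. The inequalities of Pinsker and Jensen now give
$$\mathbb E\,\big\|\operatorname{law}(\Pi\mid F_P)-\operatorname{law}(\Pi\mid F_{P\setminus P_i})\big\|_1\le\gamma.$$

Let $X$ be the set of edges of $P_i$ labelled $\mathsf A$. Flipping the bits of $F$ on $X$ preserves the distribution of $F$ and leaves $F_{P\setminus P_i}$ unchanged. It therefore changes $\operatorname{law}(\Pi\mid F_P)$ by at most $2\gamma$ in expected $\ell_1$ distance. Moreover,
$$\Pr[\Pi=\pi\mid F_P]=\tfrac13\phi_\pi(\iota_{F\cap P}(u,v))\qquad\forall\pi\in[R].$$
Now remove the conditioning. The map $\iota_{F\cap P}$ preserves both the environment and the distribution of $(u,v)$. Thus
$$\mathbb E\sum_\pi\big|\phi_\pi(\mathsf A_X(u,v))-\phi_\pi(u,v)\big|\le6\gamma.$$

The functions $\phi_\pi$ do not involve the labels on $P$. Given the environment and the input, $X$ is a uniform subset of $P_i$. The same estimate therefore holds with $P_i\setminus X$ in place of $X$. Since $\mathsf A_{P_i}=\mathsf A_{P_i\setminus X}\mathsf A_X$ and $\mathsf A_X$ preserves the distribution of the input, the triangle inequality proves (10). The argument for $\mathsf B$ is the same.

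**Step 4: Separating the two factors.** Keep the distribution of Step 3. Let $\mathcal E_\pi$ be the event that
$$\bar\alpha_\pi(u+\Delta_i)<0.9\,\bar\alpha_\pi(u)\qquad\text{or}\qquad\bar\beta_\pi(v+\Delta_i)<0.9\,\bar\beta_\pi(v).$$
We claim that
$$\mathbb E\sum_\pi\phi_\pi(u,v)\,\mathbf 1[\mathcal E_\pi]\le1200\gamma.\tag{11}$$

Starting from $(u,v)$, apply $\mathsf A_{P_i},\mathsf B_{P_i},\mathsf A_{P_i},\mathsf B_{P_i}$ in turn. This ends at $(u+\Delta_i,v+\Delta_i)$. Let $\phi^0,\dots,\phi^4$ be the values of $\phi_\pi$ at these five inputs, and put $\tau_\pi=\sum_{j=1}^4|\phi^j-\phi^{j-1}|$. All five inputs have the same distribution, so (10) gives $\mathbb E\sum_\pi\tau_\pi\le48\gamma$.

Suppose that $\phi^0>25\tau_\pi$. Then every $\phi^j$ is at least $\frac{24}{25}\phi^0>0$, and every ratio $\phi^j/\phi^{j-1}$ is at least $\frac{23}{24}$. Each move changes only one factor of $\phi_\pi$. Consequently
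$$\frac{\bar\alpha_\pi(u+\Delta_i)}{\bar\alpha_\pi(u)}=\frac{\phi^1}{\phi^0}\cdot\frac{\phi^3}{\phi^2}>0.9,\qquad\frac{\bar\beta_\pi(v+\Delta_i)}{\bar\beta_\pi(v)}=\frac{\phi^2}{\phi^1}\cdot\frac{\phi^4}{\phi^3}>0.9.$$
Hence $\phi^0\le25\tau_\pi$ on $\mathcal E_\pi$, which proves (11).

**Step 5: Going around the pentagon.** Now let $(u,v)$ be uniform among the inputs whose violated set is $\{\nu_0,\dots,\nu_4\}$. For a fixed $\pi$, abbreviate
$$a=\bar\alpha_\pi(u),\quad a_i=\bar\alpha_\pi(u+\Delta_i),\quad c=\bar\beta_\pi(v),\quad c_i=\bar\beta_\pi(v+\Delta_i).$$
The inputs $(u,v)$, $(u+\Delta_i,v)$ and $(u+\Delta_i,v+\Delta_{i+2})$ have five, three and one violated vertices, respectively. By (9),
$$\sum_\pi ac\le4.05,\qquad\sum_\pi a_ic\ge1.95,\qquad\sum_\pi a_ic_{i+2}\le0.05.\tag{12}$$

Call $i$ *good* for $\pi$ if $a\ge0.9\,a_i$ and $c_i\ge0.9\,c$. The input $(u+\Delta_i,v)$ has the distribution of Step 3, and $2\Delta_i=0$. So (11) states that
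$$\mathbb E\sum_\pi a_ic\,\mathbf 1[i\text{ is not good}]\le1200\gamma.\tag{13}$$

For every $\pi$ and $i$ we have
$$a_ic\le a_ic\,\mathbf 1[i\text{ is not good}]+\tfrac{10}9\,a_ic_{i+2}+\tfrac{10}9\,ac\,\mathbf 1[i\text{ is good and }i+2\text{ is not}].$$
Indeed, the first term suffices if $i$ is not good, the second if $i+2$ is good, and the third in the remaining case.

The last indicator cannot equal one at both $i$ and $i+2$. Since $i\mapsto i+2$ is a cycle of length five, it equals one for at most two indices. Summing over $i$ and $\pi$, taking expectations, and using (12) and (13), we find
$$5\cdot1.95\le6000\gamma+\tfrac{10}9\,(5\cdot0.05+2\cdot4.05).$$
Thus $6000\gamma\ge0.47$, so $\gamma\ge7\cdot10^{-5}$. This proves Theorem 2. ∎
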